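# Matrix Completion in Colocated MIMO Radar: Order-Optimal Arrays for All Target Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of samples needed to complete the data matrix of a colocated MIMO radar is governed by its coherence. Kalogerias and Petropulu bounded this coherence for separated targets and left open the choice of the array topology that minimizes it. We solve the worst case form of this problem up to a constant factor. We construct planar arrays of $M$ antennas, at least half a wavelength apart and with aperture proportional to $M$, whose coherence is bounded by an absolute constant for every number of targets and every choice of angles. No separation is assumed. With these arrays, nuclear norm minimization recovers the data matrix of any $K$ targets from $O(KM\log M)$ random entries, while every topology needs order $KM$. The Uniform Circular Array (UCA) with half-wavelength spacing also has bounded coherence, for up to order $M^{1/5}$ targets. In contrast, Uniform Linear Arrays (ULAs), square grids and Archimedean spirals lose a factor of at least order $K$, both in coherence and in the necessary number of samples.

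## I. Introduction

Low rank matrix completion recovers a matrix from a random subset of its entries, typically by minimizing the nuclear norm [2]. Its cost depends on the *coherence* $\mu$ of the row and column spaces. A line of work including [2]–[6] has shown that order $\mu KM\log M$ entries suffice for an $M\times M$ matrix of rank $K$.

In a colocated MIMO radar, the matched filter outputs form a matrix whose rank is at most the number of targets, so most of them need not be acquired [7]. Kalogerias and Petropulu [1] proved that, for ULAs and fixed distinct angles, the coherence of this matrix tends to one as the arrays grow. They compared ULAs with UCAs and reported good experimental behavior for spiral arrays. They concluded by posing the problem of choosing the topology that minimizes coherence.

An array is built before the targets are known, so we study this problem in the worst case over the angles. The method of [1] does not apply here. It uses the smallest singular value of the steering matrix, which tends to zero when two angles merge.

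The closest results without separation concern sums of $K$ exponentials on an interval. Their peak-to-average power ratio is at most of order $K^2$, and this is attained [8]. Bounded coherence would require order $K$. Pointwise bounds with integral $O(K\log K)$ are discussed in [9], and Zhang [10] recently found the optimal growth rate outside the interval. In the plane, Chardon, Cohen and Daudet [11] showed the benefit of placing a fixed fraction of the sensors on the boundary of a disk. Their plane wave bound concerns equispaced directions, and it contains an additive constant that depends on the radius.

Our contributions are the following.

1. For any prescribed minimum spacing, we construct arrays in a thin annulus whose coherence is bounded independently of the number of antennas, the number of targets and the angles (Theorem 2). Since coherence is at least one, these arrays are optimal up to a constant for all target configurations simultaneously.
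2. We deduce that $O(KM\log M)$ entries suffice for any $K$ targets (Theorem 4). No topology improves this by more than the logarithm.
3. We prove that the ordinary UCA has bounded coherence for up to order $M^{1/5}$ arbitrary targets (Theorem 5).
4. We give a geometric condition that forces coherence of at least order $K$ (Theorem 6). It covers ULAs and spirals, for which matrix completion therefore needs order $K^2M$ entries in the worst case.

The main step is an inequality for sums of $K$ plane waves that is uniform in the directions and in the radius (Theorem 3). We use several known devices: phase modes of circular arrays [12], the MUSIC null spectrum [13], and the barrier method for subset selection [14], [15]. Bounding exponential sums through polynomials with prescribed zeros goes back to Turán and Halász (see [8]).

Section II contains the background. Section III treats annular arrays, Section IV treats UCAs, and Section V gives the lower bounds. Section VI discusses the scope of the results. All lemmas are proved in the appendices.

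## II. Background

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. A subscript $d$ allows dependence on $d$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Matrix Completion: Sufficient and Necessary Conditions

**Definition 1 (Subspace Coherence [2]).** If $U\subseteq\mathbb C^M$ has dimension $K$ and orthogonal projection $\mathbf P_U$, its coherence is
$$\mu(U)=\frac MK\max_j\|\mathbf P_U\mathbf e_j\|_2^2\in[1,M/K].$$

Let $\boldsymbol\Delta$ be a fixed $M\times M$ matrix of rank $K$, with compact SVD $\mathbf U\boldsymbol\Sigma\mathbf V^H$. Let $U,V$ be the ranges of $\mathbf U,\mathbf V$. We draw $m_{\rm obs}$ positions independently and uniformly, call their set $\Omega$, and solve
$$\text{minimize }\|\mathbf X\|_*\quad\text{subject to }\mathbf X=\boldsymbol\Delta\text{ on }\Omega.\tag{1}$$

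**Theorem 1 (Exact MC [6, Theorem 1]; see also [5]).** *Let $\boldsymbol\Delta$ be real, $M\ge2$, and $\mu(U),\mu(V)\le\mu$. There is an absolute constant $C$ such that, if $m_{\rm obs}\ge C\mu KM\log(2M)$, then $\boldsymbol\Delta$ is the unique minimizer of (1) with probability at least $1-M^{-3}$.*

The dependence on $\mu$ is necessary in a minimax sense [3]. For program (1), it is necessary for each individual matrix, by the following elementary observation.

**Lemma 1.** *For every complex $\boldsymbol\Delta$ of rank $K\ge1$, the probability that $\boldsymbol\Delta$ is a minimizer of (1) is at most $m_{\rm obs}/(\mu(U)KM)$.*

*Proof.* See Appendix A. ∎

### B. Matrix Completion in Colocated MIMO Radar

We use the model of [1] and measure lengths in units of $\lambda/2\pi$, so that half a wavelength equals $\pi$. An array is a set $\mathcal X\subset\mathbb R^2$ of $M$ points. Its steering vector at angle $\theta$ is $(e^{ix\cdot\mathcal T(\theta)})_{x\in\mathcal X}$, where $\mathcal T(\theta)=(\cos\theta,\sin\theta)$. The data matrix is
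$$\boldsymbol\Delta=\mathbf X_r\mathbf D\mathbf X_t^T.$$
The columns of $\mathbf X_r$ and $\mathbf X_t$ are the reception and transmission steering vectors at the target angles. The diagonal matrix $\mathbf D$ contains the reflection coefficients and Doppler phases. If all three factors have rank $K$, then $U$ and $V$ are the ranges of $\mathbf X_r$ and $\overline{\mathbf X}_t$.

**Definition 2 (Worst Case Coherence).** The number $\mu_K(\mathcal X)$ is the supremum of $\mu(U)$ over all spaces $U$ spanned by $K$ linearly independent steering vectors of $\mathcal X$.

A *$K$-wave field* is a function $u(x)=\sum_{k=1}^K\zeta_ke^{ix\cdot\mathcal T(\theta_k)}$. Put $\|u\|_{\mathcal X}^2=|\mathcal X|^{-1}\sum_{x\in\mathcal X}|u(x)|^2$. For fixed angles with independent steering vectors,
$$\mu(U)=\frac1K\,\sup_{\zeta\ne0}\,\max_{x\in\mathcal X}\frac{|u(x)|^2}{\|u\|_{\mathcal X}^2}.\tag{2}$$

### C. Phase Modes and Null Spectra

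In polar coordinates, the Jacobi–Anger expansion gives
$$u(r,\phi)=\sum_{n\in\mathbb Z}i^na_nJ_n(r)e^{in\phi},\qquad a_n=\sum_{k=1}^K\zeta_ke^{-in\theta_k},\tag{3}$$
where $J_{-n}=(-1)^nJ_n$. Throughout, $N$ is a sufficiently large integer, and
$$h=N^{1/3},\qquad w_n=\frac1{\sqrt{N(N-|n|+h)}}\quad(|n|\le N).$$
For any sequence $a$, define
$$\|a\|^2=\sum_{|n|\le N}w_n|a_n|^2,\qquad \mathcal E(a)=\|a\|^2+\sum_{N<|n|\le2N}J_n(N)^2|a_n|^2.$$

We use the following classical estimates, valid for $N-2h\le r\le N$ [16, Ch. VIII], [17, Ch. 11]. If $0\le n\le r-h$, then
$$J_n(r)=\frac{\sqrt{2/\pi}}{(r^2-n^2)^{1/4}}\left[\cos\Big(\Phi_n(r)-\frac\pi4\Big)+O\Big(\Big(\frac h{r-n}\Big)^{3/2}\Big)\right],\tag{4}$$
where $\Phi_n(r)=\sqrt{r^2-n^2}-n\arccos(n/r)$. Uniformly for bounded $|n-r|/h$,
$$J_n(r)=2^{1/3}h^{-1}\big[\operatorname{Ai}(2^{1/3}(n-r)/h)+o(1)\big].$$
If $n>N$, then
$$0<J_n(r)\le J_n(N)\le(n^2-N^2)^{-1/4}\exp\Big(-\int_N^n\operatorname{arcosh}(t/N)\,dt\Big).$$

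**Fact 1.** *Let $N-2h\le r\le N$.*

*(a) For all $n$, $|J_n(r)|\lesssim1/h$. For $|n|\le N$, $J_n(r)^2\lesssim w_n$.*

*(b) If $q=|n|-N\ge h$, then $|J_n(r)|\lesssim h^{-1}\exp(-cq\min\{1,\sqrt{q/N}\})$.*

*(c) For $|n|\le N$, $\int_{N-h}^NJ_n(\rho)^2d\rho\gtrsim hw_n$.*

Parts (a) and (b) follow directly from the three estimates. For (c), first let $n\ge0$ and $N-n\ge Ah$, with $A$ a large constant. On $[N-h,N]$, the derivative $\Phi_n'(\rho)=\sqrt{\rho^2-n^2}/\rho$ is monotone and $\gtrsim\sqrt A/h$. The squared cosine in (4) therefore has mean at least $1/4$. For the remaining $n$, use the Airy approximation and compactness, since $\operatorname{Ai}$ vanishes on no interval.

On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, integrals and norms use normalized measure, and $|\theta|$ is the distance to zero. The *spectrum* of a function is the support of its Fourier coefficients.

**Fact 2.** *Given $K$ angles and an integer $p\ge1$, there is a trigonometric polynomial $Z$ of degree less than $p$ that vanishes at those angles and satisfies $0\le Z\le1$ and $\int(1-Z)\le K/p$.*

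Indeed, let $\mathbf b(\theta)=(e^{in\theta})_{0\le n<p}$, and let $\mathbf P$ project onto the span of the $\mathbf b(\theta_k)$. Take the MUSIC null spectrum $Z=1-\|\mathbf P\mathbf b\|_2^2/p$. Then $\int(1-Z)=\operatorname{tr}(\mathbf P)/p$.

## III. Coherence and Recoverability of $\boldsymbol\Delta$ for Annular Arrays

### A. Coherence of $\boldsymbol\Delta$

**Theorem 2 (Order-Optimal Arrays).** *For every $d>0$ there are constants $c_d,C_d,M_d>0$ with the following property. For each $M\ge M_d$, there are an array $\mathcal X$ of $M$ elements and an integer $N\in[c_dM,M]$ such that:*

*(a) The elements are at mutual distance at least $d$ and lie in the annulus $N-2N^{1/3}\le|x|\le N$.*

*(b) For every $1\le K\le M$,*
$$\mu_K(\mathcal X)\le C_d.$$

*(c) Every $K$-wave field with $K\le c_dM$ satisfies*
$$\|u\|_{\mathcal X}^2\ge\frac{c_d}N\sum_{|n|\le N}\Big|\sum_{k=1}^K\zeta_ke^{-in\theta_k}\Big|^2.$$

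Part (c) is a resolution guarantee. Up to a constant, the array separates fields at least as well as a virtual ULA of $2N+1$ elements whose spatial frequency is the angle itself. In particular, any $K\le c_dM$ distinct angles have independent steering vectors.

The proof rests on the next inequality, which we establish in Subsection B.

**Theorem 3 (Peak Values of $K$-Wave Fields).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $u$ be a $K$-wave field with $K\le c_0N$, and let $N-2h\le r\le N$. Then*
$$|u(r,\phi)|^2\lesssim K\,\mathcal E(a).\tag{5}$$
*If $K\le h$, then $\mathcal E(a)$ can be replaced by $\|a\|^2$. Moreover,*
$$\sum_{|n|\ge N+q}|a_nJ_n(r)|\lesssim\sqrt K\,e^{-cq/h}\|a\|\qquad\text{for }q\ge C_0\max\{K,h\}.\tag{6}$$

We thus need $O_d(N)$ separated points at which the mean power dominates $\mathcal E(a)$. A single ring misses the modes for which $J_n$ nearly vanishes at its radius. We use a bounded number of outer rings together with a sparse inner layer of thickness about $h$.

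*Proof of Theorem 2.* We may increase $d$ to an integer. Set $N=\lfloor M/(280d)\rfloor$, which is large in terms of $d$. The proof has three parts.

*1) Packets of rings.* Put $L=\lceil N/d\rceil$ and $\kappa=5d$. Write each integer $0\le\iota<4\kappa^2$ as
$$\iota=2\kappa(\kappa e+j)+p,\qquad e\in\{0,1\},\quad0\le j<\kappa,\quad0\le p<2\kappa.$$
The packet $\mathcal R(\rho)$ consists of $4\kappa^2$ rings. Ring $\iota$ has radius $\rho-e-d\iota$ and elements at the angles $2\pi(b+j/\kappa)/L$, $0\le b<L$.

Let $\mathcal H$ be the space of functions $\sum_{|n|\le2N}i^na_nJ_n(r)e^{in\phi}$ with arbitrary coefficients $a_n$.

**Lemma 2 (Packets Observe Every Mode).** *If $N$ is large in terms of $d$, then for $N-h\le\rho\le N$ and $u\in\mathcal H$,*
$$\|u\|_{\mathcal R(\rho)}^2\gtrsim_d\sum_{|n|\le2N}\big(J_n(\rho)^2+J_n'(\rho)^2\big)|a_n|^2.$$

*Proof.* See Appendix B. ∎

Put $\tau=4\kappa^2d+1$, and let $\mathcal Y$ be the union of the packets $\mathcal R(N-p\tau)$ over the integers $0\le p\le h/\tau$. It lies in the annulus of (a). Distinct rings differ in radius by at least $d$. Neighbors on a ring of radius $r$ are at distance at least $4r/L\ge d$.

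By Bessel's equation and Gronwall's inequality, $J_n(r)^2\lesssim_dJ_n(\rho)^2+J_n'(\rho)^2$ for $\rho-\tau\le r\le\rho$ and $|n|\le 2N$. For the radii $\rho=N-p\tau$, these intervals cover $[N-h,N]$. Averaging Lemma 2 over the packets and using Fact 1(c), we get
$$\|u\|_{\mathcal Y}^2\gtrsim_d\|a\|^2\qquad(u\in\mathcal H).\tag{7}$$

*2) Thinning.* The set $\mathcal Y$ has order $N^{4/3}$ points. We reduce it with a one-sided, unweighted form of the selection theorem of [14]. Results of this form are due to [15]; we include a short proof.

**Lemma 3 (Subset Selection).** *If $\mathbf y_1,\dots,\mathbf y_n\in\mathbb C^D$ satisfy $\sum_j\mathbf y_j\mathbf y_j^H=\mathbf I$, there is a set $\mathcal S$ of at most $16D$ distinct indices with $\sum_{j\in\mathcal S}\mathbf y_j\mathbf y_j^H\succeq(D/n)\mathbf I$.*

*Proof.* See Appendix C. ∎

By Lemma 2, $\sum_{\mathcal Y}|u|^2$ is positive definite on $\mathcal H$, which has dimension $4N+1$. Apply Lemma 3 to the point evaluations, written in an orthonormal basis for this form. By (7), we obtain $\mathcal S\subseteq\mathcal Y$ with
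$$|\mathcal S|\le80N,\qquad\sum_{x\in\mathcal S}|u(x)|^2\gtrsim_dN\|a\|^2.$$
Also $|\mathcal R(N)|\le200dN$. Let $\mathcal X$ be any $M$-element subset of $\mathcal Y$ containing $\mathcal S\cup\mathcal R(N)$. Then (a) holds. Lemma 2 at $\rho=N$ supplies the second term of $\mathcal E$, so
$$\|u\|_{\mathcal X}^2\gtrsim_d\mathcal E(a)\qquad(u\in\mathcal H).\tag{8}$$

*3) Bounding the coherence.* Decrease $c_0$ so that $c_0C_0\le1$, and let $u$ be a $K$-wave field with $K\le c_0N$. By (6), the modes $|n|>2N$ contribute $O(\sqrt Ne^{-cN/h})\|a\|$ at each element. Hence (8) also holds for $u$.

Since $w_n\gtrsim1/N$, this proves (c). Together with (5), it gives $\max_{\mathcal X}|u|^2\lesssim_dK\|u\|_{\mathcal X}^2$, and (b) follows from (2). For $K>c_0N$, we have $\mu_K(\mathcal X)\le M/K\lesssim_d1$. ∎

### B. Peak Values of $K$-Wave Fields

A *scale* is a power of two. Let $H$ be the scale in $(N/16,N/8]$. Fix a smooth even function $\eta$, nonincreasing on $[0,\infty)$, equal to one on $[-\frac12,\frac12]$ and supported in $[-1,1]$.

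For a trigonometric polynomial $G=\sum_p\widehat G_pe^{ip\theta}$, put
$$\mathcal L(G)=\sum_p\widehat G_p\,a_{N-p}=\sum_k\zeta_ke^{-iN\theta_k}G(\theta_k).$$
Thus $\mathcal L(G)$ depends only on the values of $G$ at the target angles.

Suppose that $G_l$, for finitely many scales $l\ge h$, has spectrum in $[0,\min\{30l,2N\}]$. For $0\le p\le2N$,
$$\sum_{l\ge\max\{h,p/30\}}(Nl)^{-1/2}\lesssim(N(p+h))^{-1/2}\le w_{N-p}.$$
The Cauchy–Schwarz inequality in $(l,p)$ therefore gives
$$\Big|\mathcal L\Big(\sum_lG_l\Big)\Big|^2\lesssim\|a\|^2\sum_l\sqrt{Nl}\,\|G_l\|_2^2.\tag{9}$$

We make the right side small by multiplying by filters that equal one at every target angle. For $A\subseteq\mathbb T$, let $A^s$ be the set of points within distance $s$ of $A$.

**Lemma 4 (Localized Filters).** *Fix $K\le c_0N$ angles. There is a positive measure $\nu$ on $\mathbb T$, with $\nu(\mathbb T)\lesssim K$, having the following property. Let $m\le H$ be a scale, $A\subseteq\mathbb T$ a closed set, $s>0$ and $0<\epsilon\le\frac12$. Then there are trigonometric polynomials $f_l$, indexed by the scales $m\le l\le H$, with spectra in $[-m,2l]$, such that $\sum_lf_l(\theta_k)=1$ for every $k$ and*
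$$\sum_l\sqrt{Nl}\int(\mathbb 1_A+\epsilon^2)|f_l|^2\lesssim\nu(A^s)+\epsilon K+\frac{K^2}{s\sqrt{Nm}}.\tag{10}$$
*If $A=\mathbb T$, the right side can be replaced by $K$.*

*Proof.* See Appendix D. ∎

The measure $\nu$ does not depend on $m$. This lets us sum over scales without losing a logarithm.

**Lemma 5 (Individual Modes).** *Let $a$ be as in (3), with $K\le c_0N$.*

*(a) If $|n|\le N-2h$, then $|a_n|\lesssim\sqrt K\|a\|$.*

*(b) If $q\ge\max\{K,h\}$ and $\big||n|-N\big|\le q$, then $|a_n|\lesssim\sqrt K\,(q/h)\,e^{CK\sqrt{q/N}}\|a\|$.*

*Proof.* See Appendix E. ∎

The exponential rate in (b) is that of Zhang [10]. We need a separate proof to obtain the factor $\sqrt K$ in our weighted norm.

*Proof of Theorem 3.* Replacing $a_n$ by $e^{in\alpha}a_n$ or by $a_{-n}$ gives another sequence of the form (3), with the same $\|a\|$ and $\mathcal E(a)$. For (5), it therefore suffices to bound $\sum_na_nJ_n(r)$. We treat the different ranges of $n$ in turn.

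*1) Modes beyond the cutoff.* Let $q=|n|-N\ge C_0\max\{K,h\}$. If $q\le N$, then $K\sqrt{q/N}\le C_0^{-1}q\sqrt{q/N}$. If $q>N$, then $K\sqrt{q/N}\le c_0q$. For large $C_0$ and small $c_0$, the exponent in Lemma 5(b) is thus at most half of that in Fact 1(b). Also $q\min\{1,\sqrt{q/N}\}\ge q/h$. Hence
$$|a_nJ_n(r)|\lesssim\sqrt K\,h^{-1}e^{-cq/h}\|a\|.$$
Summing proves (6).

*2) Modes near the cutoff.* Let $m_0$ be the least scale with $m_0\ge4\max\{K,h\}$. Taking $c_0$ small ensures $m_0<H$ and $C_0K\le N$. Consider the range
$$N-2m_0<|n|<N+C_0\max\{K,h\}.$$
If $K\le h$, it contains $O(h)$ indices. Fact 1(a) and Lemma 5(b) then bound the sum of $|a_nJ_n(r)|$ over this range by $C\sqrt K\|a\|$. If $K>h$, it contains $O(K)$ indices, and Cauchy–Schwarz bounds that sum by $C\sqrt{K\mathcal E(a)}$.

*3) Decomposition of the remaining modes.* Choose a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $(-\infty,\frac12]$, with $\chi(t)+\chi(2-t)=1$. For $p>0$, define
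$$\psi_m(p)=\eta\Big(\frac p{4m}\Big)-\eta\Big(\frac p{2m}\Big)\quad(m_0\le m<H),\qquad\psi_H(p)=\Big(1-\eta\Big(\frac p{2H}\Big)\Big)\chi\Big(\frac pN\Big),$$
where $m$ runs over scales. Extend these functions by zero to $p\le0$. Then $\psi_m$ is supported in $[m,\min\{24m,3N/2\}]$.

The sum $\sum_m[\psi_m(N-n)+\psi_m(N+n)]$ lies in $[0,1]$. It equals one for $|n|\le N-2m_0$ and vanishes for $|n|\ge N$. By parts 1 and 2 and symmetry, it remains to prove
$$\Big|\mathcal L\Big(\sum_mv_m\Big)\Big|^2\lesssim K\|a\|^2,\qquad v_m(\theta)=\sum_p\psi_m(p)J_{N-p}(r)e^{ip\theta}.\tag{11}$$

*4) Angular localization of $v_m$.* Put $\varphi(\theta)=N\theta-r\sin\theta$, so that $\sum_pJ_{N-p}(r)e^{ip\theta}=e^{i\varphi(\theta)}$. Write $\psi_m(p)=\int_{\mathbb R}k_m(t)e^{ipt}dt$. Then
$$v_m(\theta)=\int_{\mathbb R}k_m(t)e^{i\varphi(\theta+t)}dt,\qquad|k_m(t)|+\frac{|k_m'(t)|}m\lesssim\frac m{(1+m|t|)^5}.$$
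In particular $|v_m|\lesssim1$. Set
$$s_m=\sqrt{m/N},\qquad\Lambda_m=ms_m=(m/h)^{3/2},\qquad A_m=\{s_m\le|\theta|\le20s_m\}.$$
We claim that $|v_m|\lesssim\Lambda_m^{-1/2}$ outside $A_m$. Let $\theta\in[-\pi,\pi]\setminus A_m$, and note that $\varphi'(\theta)=N-r+r(1-\cos\theta)$. If $|\theta|<s_m$, this is at most $2h+m/2\le m$. If $|\theta|>20s_m$, it exceeds $24m$. In both cases $\psi_m(\varphi'(\theta))=0$.

The error in linearizing $\varphi(\theta+t)$ at $t=0$ is at most $N(|\theta|t^2+|t|^3)$. Therefore
$$|v_m(\theta)|\lesssim\frac{N|\theta|}{m^2}+\frac N{m^3}=\frac{|\theta|}{s_m\Lambda_m}+\frac1{\Lambda_m^2}.$$
This proves the claim when $|\theta|\le s_m\Lambda_m^{1/2}$.

For larger $|\theta|$, we have $\varphi'(\theta+t)\gtrsim N\theta^2$ and $|\varphi''(\theta+t)|\lesssim N|\theta|$ on $|t|\le|\theta|/2$. Integrate by parts once on this interval, and use the decay of $k_m$ outside it. This gives
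$$|v_m(\theta)|\lesssim\frac m{N\theta^2}+\frac1{N|\theta|^3}+\frac1{m|\theta|}\lesssim\Lambda_m^{-1},$$
and the claim follows.

Put $\epsilon_m=\frac12\Lambda_m^{-1/4}$. These numbers decrease geometrically, and the sets $A_m$ have bounded overlap. Thus
$$|v_m|\lesssim\mathbb 1_{A_m}+\epsilon_m^2,\qquad\sum_m|v_m|\lesssim1.\tag{12}$$

*5) Filtering.* For each $m$, let $f_{m,l}$ be the filters of Lemma 4 for $A=A_m$, $s=s_m/2$ and $\epsilon=\epsilon_m$. Define
$$G_l=\sum_{m_0\le m\le l}v_mf_{m,l}.$$
The spectrum of $G_l$ lies in $[0,\min\{26l,2N\}]$. Moreover, $\sum_lG_l$ and $\sum_mv_m$ agree at every target angle. By (12) and Cauchy–Schwarz, $|G_l|^2\lesssim\sum_m(\mathbb 1_{A_m}+\epsilon_m^2)|f_{m,l}|^2$. Since $s_m\sqrt{Nm}=m$, inequality (10) gives
$$\sum_l\sqrt{Nl}\,\|G_l\|_2^2\lesssim\sum_{m\ge m_0}\Big[\nu\big(\{s_m/2\le|\theta|\le21s_m\}\big)+\epsilon_mK+\frac{K^2}m\Big]\lesssim K.$$
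The last step uses bounded overlap, $\sum_m\epsilon_m\lesssim1$ and $m_0\ge K$. Now (9) yields (11). ∎

### C. Near Optimal Recoverability of $\boldsymbol\Delta$

**Theorem 4 (Recoverability without Separation).** *Let the transmitter and the receiver use $M$-element arrays from Theorem 2. Fix any $K\ge1$ targets, with arbitrary angles, reflection coefficients and speeds. There is a constant $C_d'$, depending only on $d$, such that, if*
$$m_{\rm obs}\ge C_d'KM\log M,$$
*then $\boldsymbol\Delta$ is the unique minimizer of (1) with probability at least $1-M^{-3}$.*

*Proof.* If $K>c_dM$, we can ensure $m_{\rm obs}\ge5M^2\log M$. All entries are then observed with the stated probability.

Otherwise, merge targets with equal angles and discard those with zero coefficient. The case $\boldsymbol\Delta=0$ is trivial. By Theorem 2(c), both steering matrices have full column rank, so $\mu(U),\mu(V)\le C_d$.

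To pass to real matrices, consider the map
$$\mathbf X\mapsto\begin{bmatrix}\operatorname{Re}\mathbf X&-\operatorname{Im}\mathbf X\\ \operatorname{Im}\mathbf X&\operatorname{Re}\mathbf X\end{bmatrix}.$$
It doubles the size, rank and nuclear norm, and it preserves coherence. Uniform positions in the real matrix reduce modulo $M$ to uniform positions in the complex one. Each complex observation determines the corresponding real observation. Unique recovery of the real matrix therefore implies that of $\boldsymbol\Delta$, and Theorem 1 applies. ∎

By Lemma 1, recovering a rank $K$ matrix through (1) with probability $1/2$ requires $m_{\rm obs}\ge KM/2$, whatever the arrays and the angles.

## IV. Coherence of $\boldsymbol\Delta$ for Uniform Circular Arrays

For moderately many targets, a single ring suffices. A sequence with few frequencies cannot concentrate on the modes that the ring misses.

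**Theorem 5 (Coherence for UCAs).** *There are absolute constants $c_1,C>0$ such that every UCA $\mathcal X$ with radius $R$ and $M\ge2R$ elements satisfies*
$$\mu_K(\mathcal X)\le C\qquad\text{for }1\le K\le c_1R^{1/5}.$$

The condition $M\ge2R$ says that the spacing along the circle is at most half a wavelength.

*Proof.* Put $N=\lceil R\rceil$. Taking $c_1$ small makes $N$ large and ensures $K\le h$. Let $u$ be a $K$-wave field with $\|a\|=1$. Theorem 3 gives $\max_{\mathcal X}|u|^2\lesssim K$, so it suffices to prove $\|u\|_{\mathcal X}\gtrsim1$.

*1) Reduction to the inner modes.* Lemma 5 gives $|a_n|^2\lesssim K$ for all $|n|\le N$. Let $p_0=\lceil\vartheta N/K^2\rceil$ and $\mathcal B=\{|n|\le N-p_0\}$. The indices outside $\mathcal B$ contribute $O(K\sqrt{p_0/N})$ to $\|a\|^2$. Choose a small absolute constant $\vartheta$, and then $c_1\le\sqrt\vartheta$. This gives
$$p_0\ge N^{3/5},\qquad\sum_{n\in\mathcal B}w_n|a_n|^2\ge\tfrac12.$$
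If $n\in\mathcal B$ and $n'\ne n$ is congruent to $n$ modulo $M$, then $|n'|\ge N+p_0-2$. The discrete Parseval identity and (6) imply
$$\|u\|_{\mathcal X}\ge\Big(\sum_{n\in\mathcal B}J_n(R)^2|a_n|^2\Big)^{1/2}-o(1).$$
Uniformly on $\mathcal B$, formula (4) gives
$$J_n(R)^2=\frac{1+\sin2\Phi_{|n|}(R)+o(1)}{\pi\sqrt{R^2-n^2}},\qquad\frac1{\sqrt{R^2-n^2}}\asymp w_n.$$
It remains to show that the sine terms contribute little. By symmetry, we consider only $n\ge0$.

*2) The oscillating part.* For $p=p_0,2p_0,4p_0,\dots$ with $p\le N$, put
$$I_p=\{n\ge0:p\le N-n<2p\},\qquad F(\theta)=\sum_{n\in I_p}\frac{e^{2i\Phi_n(R)}}{\sqrt{R^2-n^2}}\,e^{in\theta}.$$
On this range, $\partial_n^2\Phi_n(R)=(R^2-n^2)^{-1/2}\asymp(Np)^{-1/2}$. Van der Corput's test [18, Theorem 2.2] bounds a sum of $e^{if(n)}$ over at most $p$ consecutive integers by $C(p\gamma^{1/2}+\gamma^{-1/2})$ when $f''\asymp\gamma$. Here the bound is $O((Np)^{1/4})$. Partial summation yields $\|F\|_\infty\lesssim(Np)^{-1/4}$.

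The sum $\sum_n\widehat F_n|a_n|^2$ depends only on the values of $F$ at the at most $K^2$ differences $\theta_k-\theta_{k'}$. Let $Z$ be the polynomial of Fact 2 for these differences and this $p$. We may replace $F$ by $F(1-Z)$, which has at most $3p$ frequencies, all in $[-N,N]$. Since $\|1-Z\|_2\le K/\sqrt p$,
$$\Big|\sum_n\widehat F_n|a_n|^2\Big|\lesssim K\sqrt p\,\|F(1-Z)\|_2\lesssim K^2(Np)^{-1/4}.$$
The sum over $p$ is $O(\vartheta^{-1/4}K^{5/2}N^{-1/2})=O(\vartheta^{-1/4}c_1^{5/2})$. For small $c_1$, this is less than half of the nonoscillating contribution. ∎

## V. Coherence of $\boldsymbol\Delta$ for Linear, Square and Spiral Arrays

A cap of relative depth $t$ contains a fraction of order $\sqrt t$ of a circle. We now show that a fraction of order $t$ is too little.

**Theorem 6 (Coherence at an Exposed Element).** *Let $\mathcal X$ lie in a disk of radius $R$ and have an element $x_0$ on its boundary. Let $y$ denote distance from the tangent line at $x_0$. Suppose that $K\le M$ and*
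$$\#\{x\in\mathcal X:y(x)\le tR\}\le AtM\qquad\text{for all }t\ge K^{-2}.$$
*Suppose also that either $K^5\le R$, or $\mathcal X$ lies on the diameter through $x_0$. Then*
$$\mu_K(\mathcal X)\gtrsim K/A.$$
*If $\mathcal X$ is used for reception, then for any $M$-element transmission array there are $K$ targets for which success of (1) with probability $1/2$ requires $m_{\rm obs}\gtrsim K^2M/A$.*

*Proof.* Use Cartesian coordinates $(\xi,y)$ centered at $x_0$, so that $|\xi|\le R$ and $0\le y\le2R$. Define a polynomial of degree $K-1$ by
$$P(2R\sin^2\alpha)=\Big(\frac{\sin K\alpha}{K\sin\alpha}\Big)^2.$$
Then $P(0)=1$ and $0\le P(y)\le\min\{1,2R/(K^2y)\}$ on $[0,2R]$. Summing over dyadic ranges of $y$ gives $\|P\|_{\mathcal X}^2\lesssim A/K^2$.

By divided differences, the function
$$u_*(\xi,y)=P(-i\partial_t)\,e^{i(\xi\sqrt{1-t^2}+yt)}\Big|_{t=0}$$
is a pointwise limit of $K$-wave fields. It equals $e^{i\xi}e^{i\xi S}P(y)$, where $S=\sqrt{1+\partial_y^2}-1$ acts on polynomials through its power series. In particular, $u_*=P$ when $\xi=0$.

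On polynomials of degree less than $K$, with the supremum norm on $[0,2R]$, Markov's inequality gives $\|\partial_y\|\le K^2/R$. If $K^5\le R$, it follows that $\|S\|\le K^4/R^2$, and hence
$$|u_*-e^{i\xi}P|\le e^{K^4/R}-1\le2/K.$$
The hypothesis at $t=2$ forces $A\ge1/2$. In both cases, therefore, $u_*(x_0)=1$ and $\|u_*\|_{\mathcal X}^2\lesssim A/K^2$. So there is a nonempty open set of angle tuples admitting a field with $|u(x_0)|^2/\|u\|_{\mathcal X}^2\gtrsim K^2/A$.

For any array, the analytic functions $\theta\mapsto e^{ix\cdot\mathcal T(\theta)}$ are linearly independent, since they have distinct growth rates along a generic vertical line in the complex plane. Generic tuples therefore give steering matrices of rank $K$ at both ends. Choose such a tuple in the open set, and apply (2) and Lemma 1. ∎

**Example 1.** A ULA satisfies the hypotheses with $A=2$ for all $K\le\sqrt M$. More generally, a linear array with minimum spacing $d$ and aperture at most $BMd$ satisfies them with $A=B+1$. Every such array has coherence $\gtrsim\sqrt M/(B+1)$ for some targets, so no linear array of comparable aperture can replace the arrays of Theorem 2.

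For an Archimedean spiral starting at the center, sampled uniformly in angle or in arc length, take $x_0$ to be the outer end. The cap lies in the annulus $|x|\ge(1-t)R$, which contains at most $2tM+1$ elements. For a square grid, take a corner; the cap contains at most $(t\sqrt M+1)^2$ elements. In both cases $\mu_K\gtrsim K$ for $K\le\min\{M^{1/4},R^{1/5}\}$. ∎

## VI. Discussion

The optimal value one, which [1] obtains asymptotically for fixed angles, cannot be approached uniformly by noncollinear arrays. Center such an array at its mean, and let $\mathbf C$ be its covariance matrix. When two angles merge at $\theta$, the coherence tends to
$$\tfrac12\big(1+\max_{\mathcal X}y^2/\|y\|_{\mathcal X}^2\big),\qquad y=x\cdot\mathcal T'(\theta).$$
The maximum of the inner ratio over $\theta$ is $\max_{\mathcal X}x^T\mathbf C^{-1}x$, which is at least its mean value $2$. Hence $\mu_2\ge3/2$.

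The constants in Theorem 2 are large and have not been optimized, so it is a statement about scaling. Theorem 5 concerns an array in common use, but only for a restricted number of targets. We do not know whether that restriction can be removed.

The lower bounds on the number of samples apply to program (1); they do not cover estimators that use the array manifold explicitly. Only Theorem 4 relies on the recent results [5], [6]. Using [4] instead costs one more logarithmic factor.

## VII. Conclusion

The worst case coherence of the MIMO radar data matrix can be made bounded by the choice of topology alone, while retaining half-wavelength spacing and an aperture proportional to the number of antennas. Matrix completion then needs no assumption on the targets, and its cost is linear in their number. ULAs and spirals do not have this property. The best constant, the full range for a single UCA, and the case of apertures much larger than $M$ wavelengths remain open.

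## Appendix A: Proof of Lemma 1

Choose $j$ with $\ell:=\mathbf P_U(j,j)=\mu(U)K/M$, and put $\mathbf E=\mathbf U\mathbf V^H$. If $\boldsymbol\Delta$ minimizes (1), some subgradient $\mathbf Y$ of the nuclear norm at $\boldsymbol\Delta$ is supported on $\Omega$. It satisfies $\|\mathbf Y\|\le1$ and $\mathbf Y\mathbf V=\mathbf U$, so $\mathbf Y\mathbf E^H=\mathbf P_U$. Cauchy–Schwarz on the $(j,j)$ entry gives
$$\ell^2\le\sum_{j':(j,j')\in\Omega}|\mathbf E(j,j')|^2.$$
Row $j$ of $\mathbf E$ has squared norm $\ell$, so the right side has expectation at most $\ell m_{\rm obs}/M^2$. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

Put $\sigma_n^2=J_n(\rho)^2+J_n'(\rho)^2$. On a ring of depth $t$ and offset $j$, the discrete Parseval identity expresses the mean of $|u|^2$ as
$$\sum_{\mathcal C}\Big|\sum_{n\in\mathcal C}i^na_ne^{2\pi inj/(\kappa L)}J_n(\rho-t)\Big|^2.$$
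Here $\mathcal C$ runs over the residue classes modulo $L$ in $[-2N,2N]$. Each has at most $4d+1\le\kappa$ members. We treat one class at a time.

Let $\omega_n^2=1-n^2/N^2\in[-3,1]$. Let $y_n$ solve $y''+\omega_n^2y=0$ with $y(0)=J_n(\rho)$ and $y'(0)=-J_n'(\rho)$. Over the depths in a packet, the coefficients of Bessel's equation differ from those of this equation by $O_d(h/N)$. Gronwall's inequality gives
$$|J_n(\rho-t)-y_n(t)|\lesssim_d(h/N)\sigma_n.$$
It therefore suffices to prove the lower bound with the inner sums replaced by
$$f_j(t)=\sum_{n\in\mathcal C}i^na_ne^{2\pi inj/(\kappa L)}y_n(t).$$

Each $y_n$ satisfies $y(t+2d)-2\cos(d\omega_n)y(t+d)+y(t)=0$. Composing these recurrences, we see that $f_j$ satisfies one of step $d$ and order at most $2\kappa$. Its extreme coefficients are one, and its other coefficients are $O_d(1)$.

For each pair $(e,j)$, the packet samples $f_j$ at $2\kappa$ consecutive points of $e+d\mathbb N$, all of size $O_d(1)$. Running the recurrence backwards bounds $|f_j(e)|^2$ by $O_d(1)$ times the sum of the squared samples.

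The members of $\mathcal C$ have the form $n_0+\alpha L$, with the integers $\alpha$ distinct modulo $\kappa$. Parseval's identity in $j$ gives
$$\sum_{e,j}|f_j(e)|^2=\kappa\sum_{n\in\mathcal C}|a_n|^2\big(y_n(0)^2+y_n(1)^2\big).$$
Finally, $y_n(1)=y_n(0)\cos\omega_n+y_n'(0)\sin(\omega_n)/\omega_n$, where $\cos\omega_n$ is bounded and $\sin(\omega_n)/\omega_n\ge\sin1$. Hence $y_n(0)^2+y_n(1)^2\gtrsim\sigma_n^2$. ∎

## Appendix C: Proof of Lemma 3

If $n\le16D$, take all indices. Otherwise, let $\mathbf A$ be the sum of $\mathbf y_j\mathbf y_j^H$ over the indices chosen so far. We maintain
$$\mathbf A\succ b\mathbf I,\qquad\operatorname{tr}(\mathbf A-b\mathbf I)^{-1}\le n,$$
starting from $\mathbf A=0$ and $b=-D/n$. In each of $16D$ steps, increase $b$ to $b'=b+1/(8n)$, and put $\mathbf R=(\mathbf A-b'\mathbf I)^{-1}$. The eigenvalues of $\mathbf A-b\mathbf I$ are at least $1/n$. Therefore
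$$\mathbf R\succ0,\qquad\operatorname{tr}\mathbf R\le2n,\qquad\operatorname{tr}\mathbf R\le n+\frac{\operatorname{tr}\mathbf R^2}{8n}.$$
If $\operatorname{tr}\mathbf R\le n$, choose nothing. Otherwise $\operatorname{tr}\mathbf R^2\ge(\operatorname{tr}\mathbf R)^2/D\ge16\operatorname{tr}\mathbf R$. Since $b'\le1/16$, summing over the unchosen indices gives
$$\sum\mathbf y_j^H\mathbf R^2\mathbf y_j=(1-b')\operatorname{tr}\mathbf R^2-\operatorname{tr}\mathbf R\ge\tfrac12\operatorname{tr}\mathbf R^2,\qquad\sum(1+\mathbf y_j^H\mathbf R\mathbf y_j)\le3n.$$
For some unchosen $j$, the ratio of the two summands is at least $\operatorname{tr}\mathbf R^2/(6n)$. By the Sherman–Morrison formula, choosing $j$ lowers $\operatorname{tr}\mathbf R$ by this ratio, which restores the invariant. At the end, $b=D/n$. ∎

## Appendix D: Proof of Lemma 4

We identify bounded analytic functions on the unit disk with their boundary values at $z=e^{i\theta}$. Let $P_t$ be the Poisson kernel at radius $e^{-t}$. For $0<t\le2\pi$, we have $P_t(\theta)\asymp t/(t^2+|\theta|^2)$.

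*1) An annihilating polynomial.* Take $Z$ from Fact 2 with $p=H/2$. For small $c_0$, it is nonzero. By the Fejér–Riesz theorem, $Z=|Q|^2$ for a polynomial $Q$ of degree less than $H/2$ that has no zeros in the open disk and is positive at $z=0$. Put $\Gamma=-\log|Q|\ge0$ on the circle, so that $P_t*\Gamma(\theta)=-\log|Q(e^{-t+i\theta})|$.

For $|z|=1$, $|z_0|\ge1$ and $0<\rho<1$,
$$|\rho z-z_0|^2=\rho|z-z_0|^2+(1-\rho)(|z_0|^2-\rho)\ge\rho|z-z_0|^2.$$
Applying this to the zeros of $Q$ gives $P_t*\Gamma\le\Gamma+Nt$.

The set $\{Z<1/2\}$ is a finite union of proper arcs, of total length $O(K/N)$. If $I$ is one of these components, with length $\delta$ and endpoint $\theta_0$, then
$$\int_I\Gamma\lesssim\delta\,(P_\delta*\Gamma)(\theta_0)\lesssim\delta(1+N\delta).$$
Let $I_j$ be the components of length $\delta_j\ge1/N$, and let $\gamma_j$ be their centers. Put
$$n_j=N\delta_j,\qquad\ell_j=n_j^2/N.$$
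Then $\sum_jn_j\lesssim K$ and $\int_{I_j}\Gamma\lesssim\ell_j$. Let $\Gamma^0$ equal $\Gamma$ outside $\bigcup_jI_j$ and zero inside. Since $\Gamma\le1-Z$ wherever $Z\ge1/2$, we have $\int\Gamma^0\lesssim K/N$. Define
$$\nu(A)=N\int_A\Gamma^0+\sum_{\gamma_j\in A}n_j.$$
Its total mass is $O(K)$.

For $1/H\le t\le1$, we claim that
$$1-|Q(e^{-t+i\theta})|^2\lesssim B_t(\theta):=P_t*\Gamma^0(\theta)+\sum_j\min\Big\{1,\frac{\ell_jt}{t^2+|\theta-\gamma_j|^2}\Big\}.\tag{13}$$
The left side is at most $\min\{1,2P_t*\Gamma\}$. If $\max\{t,|\theta-\gamma_j|\}<\delta_j$ for some $j$, the $j$th fraction is at least $Nt/2\ge1$. Otherwise, the Poisson kernel on each $I_j$ is comparable to its value at the center. This proves (13).

*2) A damping factor.* Call $j$ *near* if $\gamma_j\in A^s$, and *far* otherwise. Put $\epsilon_j=1/2$ for near indices and $\epsilon_j=\epsilon$ for far ones. Define
$$t_j=\min\{\ell_j,1/m\},\qquad L_j=\sqrt{\ell_jt_j},\qquad g(\theta)=\max_j\,\epsilon_j\log^+\frac{L_j}{|\theta-\gamma_j|},$$
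with $g=0$ if there are no arcs $I_j$. Let $W=\exp(-g-i\tilde g)$, where $\tilde g$ is the conjugate function. Then $W$ is analytic and $|W|\le1$.

Consider the seminorm
$$[f]^2=\sum_n|n|^{1/2}|\widehat f_n|^2=C\int_{\mathbb R}\|f(\cdot+t)-f\|_2^2\,|t|^{-3/2}dt.$$
On the line, $\log^+(1/|x|)$ has Fourier transform $O((1+|\xi|)^{-1})$, so its analogous seminorm is finite. The function $g$ is a maximum of multiples of dilates and translates of this function, including the translates by $2\pi\mathbb Z$. The squared increment of a maximum is at most the sum of the squared increments. Scaling therefore gives
$$[g]^2\lesssim\sum_j\epsilon_j^2\sqrt{L_j},\qquad\|g\|_2^2\lesssim\sum_j\epsilon_j^2L_j.$$
Conjugation is a contraction on $L^2$, and $e^{-z}$ is $1$-Lipschitz on the right half-plane. The same bounds thus hold for $[W]^2$ and $\|1-W\|_2^2$, respectively.

For scales $m\le l\le H$, obtain $Q_l$ and $W_l$ by multiplying the Fourier coefficients of $Q$ and $W$ by $\eta(n/l)$. Note that $Q_H=Q$. By convention, set $W_{m/2}=1$. Both $\sqrt{L_j}$ and $\sqrt mL_j$ are at most $\sqrt{\ell_j}=n_j/\sqrt N$, so
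$$\sum_l\sqrt{Nl}\,\|W_l-W_{l/2}\|_2^2\lesssim\sqrt N\big(\sqrt m\,\|1-W\|_2^2+[W]^2\big)\lesssim\sum_j\epsilon_j^2n_j.\tag{14}$$

The multiplier $\eta(n/l)$ has a kernel of integral one whose modulus is $O(P_{1/l})$. Hence $Q_l$ and $W_l$ are uniformly bounded. Convolving the bound $|W|\le(|\theta-\gamma_j|/L_j)^{\epsilon_j}$, and using $\epsilon_j\le1/2$, gives
$$|W_l(\theta)|^2\lesssim|W_l(\theta)|\lesssim\Big(\frac{|\theta-\gamma_j|+1/l}{L_j}\Big)^{\epsilon_j}\qquad\text{for every }j.\tag{15}$$

*3) The filters.* Define
$$F_l=Q_lW_l\overline{Q_m},\qquad f_m=1-F_m,\qquad f_l=F_{l/2}-F_l\quad(l>m).$$
The spectra are as required. The sum of the $f_l$ is $1-QW_H\overline{Q_m}$, which equals one at each target angle.

Fix $\theta$, and put $z_*=Q(e^{-1/l+i\theta})$. By the kernel bound and Cauchy–Schwarz,
$$|Q_l(\theta)-z_*|^2\lesssim\big(P_{1/l}*|Q-z_*|^2\big)(\theta)\le1-|z_*|^2.$$
For $l>m$, the same bound holds for $|Q_{l/2}(\theta)-z_*|^2$. By (13), it follows that $|Q_l-Q_{l/2}|^2\lesssim B_{1/l}$ and $(1-|Q_m|^2)^2\lesssim B_{1/m}$. Now use the identities
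$$f_m=(1-W_m)+W_m(1-|Q_m|^2),$$
$$Q_{l/2}W_{l/2}-Q_lW_l=Q_{l/2}(W_{l/2}-W_l)+W_l(Q_{l/2}-Q_l).$$
They give
$$|f_l|^2\lesssim|W_l-W_{l/2}|^2+|W_l|^2B_{1/l}.\tag{16}$$
For $l>m$, this bound also holds for $|Q_{l/2}W_{l/2}-Q_lW_l|^2$.

*4) Summation.* Put $\omega=\mathbb 1_A+\epsilon^2$. By (14), the first term of (16) contributes $O(\nu(A^s)+\epsilon^2K)$ to the left side of (10).

Next, $P_t*\omega\lesssim\mathbb 1_{A^s}+\epsilon^2+t/s$. The term $P_t*\Gamma^0$ in $B_t$ therefore contributes
$$O\Big(\nu(A^s)+\epsilon^2K+\frac K{s\sqrt{Nm}}\Big).$$

For the $j$th arc, write $t=1/l$ and
$$S_{j,l}=\int|W_l|^2\min\Big\{1,\frac{\ell_jt}{t^2+|\theta-\gamma_j|^2}\Big\}.$$
If $t\ge\ell_j$, we use $S_{j,l}\lesssim\ell_j$. If $t<\ell_j$, then $t\le t_j$. In that case, substitute $\theta-\gamma_j=\sqrt{\ell_jt}\,\xi$ and use (15):
$$S_{j,l}\lesssim\sqrt{\ell_jt}\,\Big(\frac t{t_j}\Big)^{\epsilon_j/2}\int_{\mathbb R}(1+|\xi|)^{1/2}\min\{1,\xi^{-2}\}\,d\xi\lesssim\sqrt{\ell_jt}\,\Big(\frac t{t_j}\Big)^{\epsilon_j/2}.$$
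Summing the two geometric series gives
$$\sum_l\sqrt{Nl}\,S_{j,l}\lesssim n_j/\epsilon_j.$$
The near arcs thus contribute $O(\nu(A^s))$. The far arcs contribute $O(\epsilon K)$ against the weight $\epsilon^2$.

Finally, a far center is at distance at least $s$ from $A$, so its term in $B_t$ has integral $O(\ell_jt/s)$ over $A$. These integrals contribute
$$\lesssim\sum_j\sum_{l\ge m}\sqrt{Nl}\,\frac{\ell_j}{ls}\lesssim\frac{\sum_jn_j^2}{s\sqrt{Nm}}\lesssim\frac{K^2}{s\sqrt{Nm}}.$$
This proves (10). When $A=\mathbb T$, the construction does not depend on $s$, and we may let $s\to\infty$. ∎

## Appendix E: Proof of Lemma 5

By symmetry, let $n\ge0$. Put $p=N-n$, so that $a_n=\mathcal L(z^p)$.

(a) Let $m$ be the largest scale not exceeding $\min\{p,H\}$. Then $h\le m\le p\le16m$. Take the filters of Lemma 4 with $A=\mathbb T$, and apply (9) to $G_l=z^pf_l$.

(b) We may round $q$ up to a scale. Put $\beta=K^2/N\le q$ and $\sigma=\sqrt{\beta q}=K\sqrt{q/N}$.

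First suppose $q\le H/2$. Take $Q$ and $W$ from Appendix D, with $m=q$ and $A=\mathbb T$. Since $L_j\le\ell_j$,
$$\int(\Gamma+g)\lesssim K/N+\sum_j\ell_j\lesssim\beta.$$
Each of $Q$, $W$ and $QW$ is bounded by one and has value at least $e^{-C\beta}$ at $z=0$. Each is therefore within $O(\sqrt\beta)$ of the constant one in $L^2$.

Let $t=\sqrt{\beta/q}\le1$. On $|z|=e^{-t}$, the Poisson formula gives $|QW|^{-1}\le e^{C\beta/t}=e^{C\sigma}$. Let $S$ be the Taylor polynomial of $1/(QW)$ of degree $q$. Parseval's identity on that circle, followed by Cauchy–Schwarz, gives
$$\|S-1\|_2\le e^{qt+C\sigma}\|1-QW\|_2\lesssim\sqrt\beta\,e^{C\sigma},\qquad\|S\|_\infty\le1+\sqrt{q+1}\,\|S-1\|_2\lesssim e^{C\sigma}.$$

The Taylor coefficients of $W_H$ and $W$ agree through degree $H/2$. Hence $z^p(1-QW_HS)$ has no negative frequencies. It also agrees with $z^p$ at the target angles. It is the sum of
$$z^p(1-Q_qW_qS)\qquad\text{and}\qquad z^pS(Q_{l/2}W_{l/2}-Q_lW_l)\quad(q<l\le H).$$
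Let $G_q$ and $G_l$ be the projections of these terms onto the nonnegative frequencies. Their sum is unchanged, and each $G_l$ has spectrum in $[0,4l]$. The estimates above give
$$\sqrt{Nq}\,\|G_q\|_2^2\lesssim\sqrt{Nq}\,\beta e^{C\sigma}=K\sigma e^{C\sigma}.$$
By the sentence after (16) and part 4 of Appendix D, $\sum_{l>q}\sqrt{Nl}\,\|G_l\|_2^2\lesssim Ke^{C\sigma}$. Inequality (9) now proves the claim.

Suppose finally that $q>H/2$, so that $\sqrt N\lesssim q/h$. If $n\le N$, the bound $|a_n|\lesssim\sqrt N\|a\|$ suffices. If $n>N$, let $S$ be the Taylor polynomial of $1/Q$ of degree $n-N\le q$. As before, $\|S\|_2\le e^{C\sigma}$. The polynomial $z^p(1-QS)$ has spectrum in $[0,H]$ and agrees with $z^p$ at the target angles. Cauchy–Schwarz gives $|a_n|\lesssim\sqrt Ne^{C\sigma}\|a\|$. ∎
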